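# Conical Regularization with Noisy Data: Optimal Convergence Exponents for State-constrained Poisson Control and the Choice of $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares problems with a pointwise constraint $Gu\le w$ on a cube in $\mathbb R^d$, where $w$ is known only through $n$ cell averages with Gaussian errors. We show that regularization by the constructible dilating cones of Jadamba, Khan and Sama converges for $p<\infty$ without a constraint qualification, provided that the constraint is not an equality at the solution.

We then treat distributed control of the Poisson equation, allowing a tracking term when $d\le3$. Let $w$ be uniformly positive and lie in a ball of the Besov space $B^s_{r,\infty}$, where $r\ge2$ and $a=\max\{s-d/r,(sr-4)/(r-1)\}\in(0,2)$. With $p=2$, and without knowledge of $s$ and $r$, the squared control error is $O((\log n/n)^{a/(2a+d)})$ with high probability. If the ball is large enough and the targets are smooth near a point where the constraint can be active, no method has a better exponent. The logarithm is also necessary if $d\le2$, and if $d=3$ with $r=\infty$ or $a<1$.

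In the same setting, among a priori parameter choices that keep the exact solution feasible, every $p\ne2$ has a worse exponent for the optimal value, and also for the control when $d\le3$. Under such choices Henig regularization does not converge.

## 1. Introduction

Throughout, $\Omega=(0,1)^d$, the spaces $U$ and $V$ are real Hilbert spaces, and $S\colon U\to V$ and $G\colon U\to L^1(\Omega)$ are bounded and linear. Given $\kappa>0$, $u_d\in U$, $z_d\in V$ and $w\in L^1(\Omega)$, consider the problem

$$(1.1)\qquad \text{Minimize } J(u):=\frac12\|Su-z_d\|_V^2+\frac\kappa2\|u-u_d\|_U^2\quad\text{subject to } Gu\le w\ \text{ a.e. in }\Omega .$$

We assume that (1.1) is feasible and denote its solution by $\bar u=\bar u(w)$. The cone $L^p_+(\Omega)$ has empty interior for $p<\infty$, and a Lagrange multiplier need not exist. Khan and Sama [17] recover multipliers by passing to the Henig dilating cone [3, 12]

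$$K_\varepsilon=\operatorname{cl}\operatorname{cone}\big(\{k\in L^p_+(\Omega):\beta(k)=1\}+\varepsilon B_{L^p}\big),\qquad \beta(v)=\int_\Omega v .$$

Jadamba, Khan and Sama [16] introduced a larger, *constructible* dilating cone. It is the intersection of the halfspaces

$$(1-\varepsilon)\lambda_{p,Q}(v)+\varepsilon\beta(v)\ge0,\qquad \lambda_{p,Q}(v)=|Q|^{1/p-1}\int_Q v,$$

where $Q$ runs through the cells of a sequence of partitions. They proved errors of order $\sqrt\varepsilon$ under multiplier or Slater assumptions, and they singled out the best choice of $p$ as the central question in applications. In their experiment, the two families of cones behave alike and the order of convergence increases with $p$.

These results assume exact data, as do the related estimates for integral constraints [15] and for Moreau–Yosida regularization [13]. With exact data, $\varepsilon$ can be made arbitrarily small, so the order in $\varepsilon$ does not by itself rank the schemes. We rank them by their stability under measurement errors in $w$. Such errors arise, for instance, when $w$ is a prescribed limit minus a measured background field.

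Let $\mathcal D_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$. For $n=2^{dj_n}$, we observe the step function $w_n$ given by

$$(1.2)\qquad w_n|_Q=\frac1{|Q|}\int_Qw+\sigma\xi_Q,\qquad Q\in\mathcal D_{j_n}.$$

Here $\sigma>0$ is fixed and known, and the $\xi_Q$ are independent standard normal variables. Put $\mathcal Q_n=\bigcup_{j\le j_n}\mathcal D_j$ and $\tau=\varepsilon/(1-\varepsilon)$. The constructible regularization on all observed scales is the quadratic program

$$(1.3)\qquad \text{Minimize } J(u)\quad\text{subject to }\ \lambda_{p,Q}(w_n-Gu)+\tau\beta(w_n-Gu)\ge0\ \text{ for all } Q\in\mathcal Q_n .$$

It has at most $2n$ constraints. We denote its solution by $\hat u$ and measure the error by

$$\mathcal E(\hat u)=\|\hat u-\bar u\|_U^2+|J(\hat u)-J(\bar u)| .$$

We first prove a stability estimate for (1.3) with $p<\infty$. It gives convergence for every problem with $G\bar u\ne w$ (Theorem 2.1 and Corollary 2.3).

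The main results concern the solution operator $G$ of the Dirichlet problem, with bounded $u_d$ and with either $S=0$, or $S=G$ and $d\le3$. The bound $w$ is uniformly positive and ranges over a ball of $B^s_{r,\infty}$, where $2\le r\le\infty$ and

$$(1.4)\qquad a:=\max\Big\{s-\frac dr,\ \frac{sr-4}{r-1}\Big\}\in(0,2).$$

For $r=\infty$ this means $a=s$. The lower bounds also require the ball to be large enough, and $u_d,z_d$ to be smooth near a point where the constraint can be active.

* For $p=2$, a parameter that does not depend on the ball gives $\mathcal E(\hat u)=O((\log n/n)^{a/(2a+d)})$ with high probability (Theorem 3.3).
* No method attains a squared control error of smaller order than $n^{-a/(2a+d)}$. If $d\le3$ and either $a<4-d$ or $r=\infty$, the logarithm is necessary too (Theorem 4.4).
* Among a priori parameter choices that keep $\bar u$ feasible, the best exponent of $1/n$ in $\mathcal E(\hat u)$ for a given $p<\infty$ is
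$$(1.5)\qquad \rho(p)=\frac{a\min\{p/2,1\}}{ap+d}$$
(Theorems 3.3 and 5.1). Its only maximum is at $p=2$. Under such choices, the scheme with $p=\infty$ and Henig regularization do not converge (Theorem 5.2).

An alternative is to estimate $w$ in the maximum norm [6] and then apply a stability theorem under the Slater condition [1]. This gives the same rate with $s-d/r$ in place of $a$. For $a\le4-d$ the two rates agree, and what is new is the lower bound and the fact that (1.3) attains it. For $a>4-d$ and $r<\infty$, our rate is strictly better. For example, $w\in H^{11/4}$ in three dimensions has $a=3/2$ and $s-d/r=5/4$. For $w\in H^{5/2}$ in five dimensions we have $a=1$, although $w$ may be unbounded.

Several of our tools have close precedents. For $p=2$, the functionals $\lambda_{p,Q}$ form a multiresolution statistic as in Nemirovskii [18] and Dümbgen and Spokoiny [7]. Convex minimization under such constraints is used in [9, 11] to recover an observed function or its preimage. Theorem 2.1 follows that pattern, with an approximate source condition in the spirit of [14]. For finite-dimensional $U$, the question is related to inference for intersection bounds and moment inequalities [2, 5]. Proposition 3.2, which produces the exponent (1.4), is a relative for rough bounds of the regularity results of Frehse [8] and of Casas, Mateos and Vexler [4]. Almost sure state constraints [10] are a different subject, since there the randomness belongs to the problem itself.

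We write $\|\cdot\|_q$ for the $L^q$ norm, $|\cdot|_{H^2}$ for the second-order Sobolev seminorm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $U$. We identify $DJ(u)$ with an element of $U$. The Littlewood–Paley operators on $\mathbb R^d$ are denoted by $P_i$, $i\ge0$. The norm of $B^s_{r,\infty}(\mathbb R^d)$ is $\sup_i2^{is}\|P_iw\|_r$, and $B^s_{r,\infty}(\Omega)$ carries the restriction norm [19]. The letter $c$ denotes positive constants that do not depend on $n$ or on the mesh size, and $x\asymp y$ means $c^{-1}y\le x\le cy$.

## 2. A stability estimate

Let $e$ be the step function with values $\sigma\xi_Q$. In (1.3), the function $w_n$ may be replaced by $w+e$. For $Q\in\mathcal Q_n$, the variable $\lambda_{p,Q}(e)$ is centered normal with standard deviation

$$(2.1)\qquad \sigma n^{-1/2}|Q|^{1/p-1/2}.$$

Set

$$\varpi=\min\{1/2,1/p\},\qquad \eta_{n,p}=\sigma n^{-\varpi}\sqrt{6\log n}.$$

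Let $E_n$ be the event that $|\lambda_{2,Q}(e)|\le\eta_{n,2}$ for all $Q\in\mathcal Q_n$. A union bound gives $\mathbb P(E_n)\ge1-4n^{-2}$. On $E_n$ we have $|\lambda_{p,Q}(e)|\le\eta_{n,p}$ for every $p$ and every $Q\in\mathcal Q_n$. This includes $\beta=\lambda_{p,\Omega}$.

Let $\bar v=w-G\bar u\ge0$. For $\nu\in L^\infty_+(\Omega)$, define

$$\mathcal R(\nu)=\frac1{2\kappa}\|DJ(\bar u)+G^*\nu\|^2+\int_\Omega\nu\bar v .$$

Both terms are nonnegative, and their sum vanishes exactly when $\nu$ is a multiplier.

**Theorem 2.1.** *Let $1\le p<\infty$, $0<b\le\beta(\bar v)$ and $2\eta_{n,p}/b\le\tau\le1$. On $E_n$, the point $\bar u$ is feasible for (1.3), and*

$$(2.2)\qquad \mathcal E(\hat u)\le c\big(\mathcal R(\nu)+\tau\,2^{jd/p}\|\nu\|_1\big)$$

*for every $j\le j_n$ and every nonnegative step function $\nu$ on $\mathcal D_j$. The constant depends only on $\kappa$ and on upper bounds for $\|G\|$, $\|u_d\|$, $\|w\|_1$ and $J(\bar u)$.*

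*Proof.* Since $\eta_{n,p}\le b/2$, we have

$$\lambda_{p,Q}(\bar v+e)+\tau\beta(\bar v+e)\ge-\eta_{n,p}+\tau b/2\ge0 .$$

Thus $\bar u$ is feasible and $J(\hat u)\le J(\bar u)$, which bounds $\|\hat u\|$. The constraints in (1.3) now give $\lambda_{p,Q}(G\hat u-w)\le c\tau$. Consequently,

$$\int\nu(G\hat u-w)\le c\tau2^{jd/p}\|\nu\|_1 .$$

By strong convexity,

$$\begin{aligned}J(\bar u)-J(\hat u)+\frac\kappa2\|\hat u-\bar u\|^2&\le-\langle DJ(\bar u),\hat u-\bar u\rangle\\&=-\langle DJ(\bar u)+G^*\nu,\hat u-\bar u\rangle+\int\nu\bar v+\int\nu(G\hat u-w).\end{aligned}$$

Young's inequality yields (2.2). $\square$

The residual $\mathcal R$ can be made small even when no multiplier exists.

**Lemma 2.2.** *There are nonnegative step functions $\nu_j$ on $\mathcal D_j$ with $\mathcal R(\nu_j)\to0$.*

*Proof.* The point $\bar u$ is the projection of

$$u^\circ:=\bar u-\kappa^{-1}DJ(\bar u)$$

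onto the feasible set of (1.1). Let $u_j$ be the projection of $u^\circ$ onto $\{u:\int_Q(w-Gu)\ge0\text{ for all }Q\in\mathcal D_j\}$. By Lebesgue's differentiation theorem, these closed convex sets decrease to the feasible set. Hence $u_j\to\bar u$ in norm.

Each of these sets has finitely many affine constraints. There is therefore a step function $\nu_j\ge0$ with $G^*\nu_j=\kappa(u^\circ-u_j)$ and $\int\nu_j(w-Gu_j)=0$. It follows that

$$\mathcal R(\nu_j)=\frac\kappa2\|\bar u-u_j\|^2+\kappa\langle u^\circ-u_j,u_j-\bar u\rangle\to0 .\qquad\square$$

**Corollary 2.3.** *Let $1\le p<\infty$ and $G\bar u\ne w$. If $\tau_n\to0$ and $\tau_n/\eta_{n,p}\to\infty$, then $\hat u\to\bar u$ almost surely.*

*Proof.* By the Borel–Cantelli lemma, $E_n$ almost surely holds for all large $n$. Apply (2.2) with $\nu=\nu_j$, let $n\to\infty$, and then let $j\to\infty$. $\square$

## 3. Application to elliptic state constraints

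The following assumption is in force for the rest of the paper.

**(A)** We have $U=V=L^2(\Omega)$, and $y=Gu\in H^2(\Omega)\cap H_0^1(\Omega)$ solves $-\Delta y=u$. Moreover, $u_d\in L^\infty(\Omega)$ and $S=\theta G$ with $\theta\in\{0,1\}$, where $\theta=0$ if $d\ge4$.

Fix $\underline w>0$, and let $2\le r\le\infty$ and $s$ satisfy (1.4). We consider the class

$$\mathcal W=\{w:\ w\ge\underline w\ \text{ a.e.},\ \|w\|_{B^s_{r,\infty}(\Omega)}\le M\}.$$

The second number in (1.4) minus the first equals $(s-d/r+d-4)/(r-1)$. Hence

$$(3.1)\qquad s=a+\frac dr\quad\text{if } a<4-d,\qquad\qquad s=a+\frac{4-a}r\quad\text{if } a\ge4-d .$$

The control $u=0$ is feasible, so $J(\bar u)\le J(0)$. By (A), the function $u^\circ=u_d-\kappa^{-1}\theta G(G\bar u-z_d)$ is therefore bounded in $L^\infty$, uniformly in $w$. Put $y^\circ=Gu^\circ$. Expanding the square in $\mathcal R$ gives

$$(3.2)\qquad \mathcal R(\nu)=\frac\kappa2\|\bar u-u^\circ\|^2+\frac1{2\kappa}\|G\nu\|^2+\int\nu\,(w-y^\circ).$$

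**Lemma 3.1.** *There are a compact set $\Omega_0\subset\Omega$ and constants $b,c>0$, depending only on $J$ and $\underline w$, such that the following hold for every integrable $w\ge\underline w$.*

(i) *We have $\bar v\ge\underline w/2$ on $\Omega\setminus\Omega_0$, and $\beta(\bar v)\ge b$.*

(ii) *For every $t\in(0,1]$ there is $\mu\in L^\infty_+$, supported in $\Omega_0$, with $\mathcal R(\mu)\le t$ and $\|\mu\|_1\le c$.*

*Proof.* Comparison with the functions $x_i(1-x_i)$ gives $|y^\circ|\le c\operatorname{dist}(\cdot,\partial\Omega)$. Choose $\Omega_0$ so that $y^\circ\le\underline w/2$ outside it. By Lemma 2.2, $\kappa(u^\circ-\bar u)=\lim G\nu_j\ge0$. Hence $G\bar u\le y^\circ$, which proves (i).

Since $G$ preserves positivity, (3.2) shows that $\mathcal R(\nu_j1_{\Omega_0})\le\mathcal R(\nu_j)$. Take $\mu=\nu_j1_{\Omega_0}$ with $j$ large. The bound $\mathcal R(\mu)\le1$ controls both $\int\mu\bar v$ and $\|G\mu\|$, and so

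$$\underline w\|\mu\|_1\le\int\mu w=\int\mu\bar v+\langle G\mu,\bar u\rangle\le c .\qquad\square$$

The next result is the main estimate. Mollification lowers the quadratic term in (3.2), but it cannot make $\mathcal R$ negative. This limits the high frequencies of an approximate multiplier.

**Proposition 3.2.** *There are $c$ and $j_0$ such that, for every $w\in\mathcal W$ and $j\ge j_0$, some nonnegative step function $\nu$ on $\mathcal D_j$ satisfies*

$$\|\nu\|_1\le c,\qquad \mathcal R(\nu)\le c\,2^{-ja}.$$

*Proof.* If $a<4-d$, the embedding $B^s_{r,\infty}\subset B^a_{\infty,\infty}$ lets us replace $(s,r)$ by $(a,\infty)$. By (3.1), we may therefore assume that $s=a+(4-a)/r$.

Extend $w$ to $\mathbb R^d$ with norm at most $2M$. Put $h=2^{-j}$ and take $\mu$ from Lemma 3.1 with $t=h^a$. Define

$$\tilde P_i=P_{i-1}+P_i+P_{i+1},\qquad A_i=2^{-4i}\|\tilde P_i\mu\|_2^2,$$

where $P_{-1}=0$. Let $k\ge0$ be a smooth even function of integral one, supported in the unit ball, with $k(0)>0$. Set $k_l(x)=2^{ld}k(2^lx)$. We use only $l\ge l_0$, with $l_0$ fixed and large. The functions $k_l*\mu$ are then supported in a fixed compact subset of $\Omega$.

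*Step 1: the effect of mollification.* Let $\mathfrak m\ge0$ be a smooth radial function that equals $|\zeta|^{-4}$ for $|\zeta|\ge1$. For $f$ compactly supported in $\Omega$, with unitary Fourier transform $\hat f$, we have

$$\|Gf\|^2=\int\mathfrak m|\hat f|^2+\iint R(x,x')f(x)f(x')\,dx\,dx',\qquad R\in C^\infty(\Omega\times\Omega).$$

Indeed, $R$ is the difference between the kernel of $G^2$ and the convolution kernel with symbol $\mathfrak m$. Both $\Delta_x^2R$ and $\Delta_{x'}^2R$ are smooth, and $\Delta_x^2+\Delta_{x'}^2$ is elliptic.

Now replace $\mu$ by $k_l*\mu$ in (3.2). The term containing $R$ changes by $O(4^{-l})$, because $k$ is even and $\|\mu\|_1\le c$. The symbol of convolution with $k$ has modulus at most one, and this modulus is bounded away from one outside any neighborhood of the origin. So the Fourier term decreases by at least $c^{-1}A_l$. Also, $y^\circ$ is bounded in $C^{1,\alpha}_{\rm loc}$ for every $\alpha<1$, and thus $|k_l*y^\circ-y^\circ|\le c2^{-la}$ on $\Omega_0$. We obtain

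$$(3.3)\qquad \mathcal R(k_l*\mu)+c^{-1}A_l\le h^a+c2^{-la}+\int\mu\,(k_l*w-w).$$

*Step 2: closing the estimate.* Taylor's formula and Bernstein's inequality give

$$\|k_l*P_iw-P_iw\|_r\le c\min\{1,4^{i-l}\}\,2^{-is}.$$

Let $r'$ be the conjugate exponent. Since $r\ge2$,

$$\|\tilde P_i\mu\|_{r'}\le\|\tilde P_i\mu\|_1^{1-2/r}\|\tilde P_i\mu\|_2^{2/r}\le c\,(2^{4i}A_i)^{1/r}.$$

The number $X=\sup_iA_i/(h^a+2^{-ia})$ is finite because $\mu\in L^2$. Using $s-4/r=a(1-1/r)$, we find

$$\begin{aligned}\int\mu\,(k_l*w-w)&\le cX^{1/r}\sum_i\min\{1,4^{i-l}\}\,2^{-ia(1-1/r)}\big(h^a+2^{-ia}\big)^{1/r}\\&\le cX^{1/r}\big(2^{-la(1-1/r)}h^{a/r}+2^{-la}\big)\\&\le cX^{1/r}\big(h^a+2^{-la}\big).\end{aligned}$$

The summation uses $0<a<2$.

For $l<l_0$, the mass bound gives $A_l\le c$. Since $\mathcal R\ge0$, inequality (3.3) now yields $X\le c(1+X^{1/r})$, and hence $X\le c$. Therefore

$$(3.4)\qquad A_i\le c(h^a+2^{-ia})\quad(i\ge0),\qquad\mathcal R(k_l*\mu)\le c(h^a+2^{-la})\quad(l\ge l_0).$$

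Put $g=k_j*\mu$. Then $\mathcal R(g)\le ch^a$. By the rapid decay of $\hat k$,

$$\|g\|_2^2\le c\sum_i\min\{1,2^{5(j-i)}\}\,2^{4i}A_i\le ch^{a-4}.$$

*Step 3: passing to a step function.* Let $\phi_Q$ be the multilinear hat functions on the grid formed by the centers of the cubes $Q\in\mathcal D_j$. Define

$$\nu=\sum_Q\Big(\int g\phi_Q\Big)\frac{1_Q}{|Q|},\qquad I_hy=\sum_Q\frac{\phi_Q}{|Q|}\int_Qy .$$

Then $\nu\ge0$ and $\|\nu\|_1=\|\mu\|_1$. The operator $I_h$ reproduces affine functions away from $\partial\Omega$. By the Bramble–Hilbert lemma,

$$\Big|\int(\nu-g)y\Big|=\Big|\int g\,(I_hy-y)\Big|\le ch^2\|g\|_2\|y\|_{H^2}.$$

Taking $y=Gu$ gives $\|G(\nu-g)\|^2\le ch^a$. This bounds the first term of $\mathcal R(\nu)$ by $ch^a$.

For a fixed integer $j_1$, we also have the pointwise bound

$$\nu(x)\le h^{-d}\int_{B(x,(2\sqrt d+1)h)}\mu\le c\,(k_{j-j_1}*\mu)(x).$$

Since $\bar v\ge0$, it follows from (3.4) that $\int\nu\bar v\le c\,\mathcal R(k_{j-j_1}*\mu)\le ch^a$. $\square$

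**Theorem 3.3.** *Assume (A) and (1.4), with $2\le r\le\infty$. Let $1\le p<\infty$ and $\tau=2\eta_{n,p}/b$, with $b$ from Lemma 3.1. There is $c>0$ such that, for all large $n$ and all $w\in\mathcal W$, with probability at least $1-4n^{-2}$,*

$$J(\hat u)\le J(\bar u)\qquad\text{and}\qquad\mathcal E(\hat u)\le c\,\eta_{n,p}^{\,ap/(ap+d)}.$$

*In particular, for $p=2$,*

$$(3.5)\qquad \|\hat u-\bar u\|^2+|J(\hat u)-J(\bar u)|\le c\Big(\frac{\log n}n\Big)^{a/(2a+d)}.$$

*The parameter $\tau$ does not depend on $s$, $r$ or $M$.*

*Proof.* On $E_n$, Theorem 2.1 and Proposition 3.2 give

$$\mathcal E(\hat u)\le c\,(2^{-ja}+\tau2^{jd/p}),\qquad j_0\le j\le j_n .$$

Choose $2^{-j}\asymp\tau^{p/(ap+d)}$. This quantity tends to zero and is at least a constant times $n^{-1/(ap+d)}$. Hence $j_0\le j\le j_n$ for large $n$. $\square$

Up to a power of $\log n$, the bound for general $p$ is $n^{-\rho(p)}$, with $\rho$ as in (1.5).

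## 4. Lower bounds for arbitrary methods

Let $u_*$ be the unconstrained minimizer of $J$, and put $y_*=Gu_*$. Both functions are bounded. If $y_*\le\underline w$, then $\bar u(w)=u_*$ throughout $\mathcal W$ and there is nothing to estimate. We therefore assume:

**(B)** There is a point $x_0\in\Omega$ with $y_*(x_0)>\underline w$ near which $u_d$ and $z_d$ are $C^\infty$.

Set $H=D^2J=\kappa I+\theta G^2$ and $L=\kappa\Delta^2+\theta$. Since $Ly_*=-\kappa\Delta u_d+\theta z_d$, the function $y_*$ is smooth near $x_0$. Fix a small dyadic cube $\omega$ and a smooth cutoff $0\le\chi\le1$ that equals one on $\omega$. We choose them so that $y_*$ is smooth and larger than $\underline w$ near the compact set $\operatorname{supp}\chi\subset\Omega$.

### 4.1. Bounds with prescribed multipliers

For $\mu\in L^\infty_+$ supported in $\bar\omega$, define

$$u_\mu=u_*-H^{-1}G\mu,\qquad y_\mu=Gu_\mu,\qquad w_\mu=\chi y_\mu+(1-\chi)(\|y_*\|_\infty+1).$$

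**Lemma 4.1.** *There is $\gamma>0$ with the following property. If*

$$(4.1)\qquad \int_{B(x,t)}\mu\le\gamma\,t^{\max\{d-4+a,0\}}\qquad\text{for all } x \text{ and } 0<t\le1,$$

*then $\|w_\mu\|_{B^s_{r,\infty}}\le c$, $\ w_\mu\ge\underline w+c^{-1}$ and $\bar u(w_\mu)=u_\mu$, with $c$ independent of $\mu$.*

*Proof.* The kernels of the operators $P_i$ decay rapidly, so (4.1) implies

$$\|P_i\mu\|_1\le c\gamma,\qquad\|P_i\mu\|_\infty\le c\gamma\,2^{i\min\{d,4-a\}}.$$

By (3.1), $\min\{d,4-a\}(1-1/r)\le4-s$. Hölder's inequality then shows that $\mu$ has norm at most $c\gamma$ in each of the spaces $B^{s-4}_{r,\infty}$, $B^{a-4}_{\infty,\infty}$ and $H^{-2}$ on $\mathbb R^d$.

The last bound gives $\|G\mu\|\le c\gamma$. Thus $z=y_*-y_\mu$ satisfies $\|z\|_{H^2}\le c\gamma$ and $Lz=\mu$. Interior elliptic regularity yields $\|\chi z\|_{B^s_{r,\infty}}\le c\gamma$, and also $|z|\le c\gamma$ on $\operatorname{supp}\chi$. Moreover, $z\ge-c\gamma$ in all of $\Omega$. For $d\le3$ this follows from the Sobolev embedding, and for $\theta=0$ it follows from $z=\kappa^{-1}G^2\mu\ge0$.

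For small $\gamma$, this proves the two bounds on $w_\mu$. It also shows that $w_\mu\ge y_\mu$, with equality on $\omega$. Since $DJ(u_\mu)=-G\mu$, every feasible $u$ satisfies

$$\langle DJ(u_\mu),u-u_\mu\rangle=\int\mu\,(w_\mu-Gu)\ge0 .\qquad\square$$

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\max\psi=\|\psi\|_\infty=1$. Let $\psi_Q$ be its translate and dilate to a cube $Q$, with the same height.

The next two lemmas use the following configuration. The number $h=2^{-j}$ is small. The sets $B_1,\dots,B_N\subset\omega$ are disjoint dyadic cubes of side $\ell$, where $\ell/h\to\infty$ as $h\to0$. Each cube $Q_i\in\mathcal D_j$ lies in the middle half of $B_i$, that is, in the concentric cube of side $\ell/2$. The bound $w_0$ is of the form $w_\mu$, so that $u_0:=\bar u(w_0)$ satisfies

$$(4.2)\qquad Gu_0=w_0\quad\text{on }\omega .$$

We assume $M\ge M_0$, where $M_0$ is a sufficiently large constant independent of $h$.

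**Lemma 4.2.** *Let $a\ge4-d$. There is a configuration with $N\asymp h^{4-d-a}$, and a number $\delta\asymp h^a$ with $\delta\le h^a$, such that for every $\alpha\in\{0,1\}^N$*

$$w_\alpha:=w_0-\delta\sum_i\alpha_i\psi_{Q_i}\in\mathcal W,\qquad u_\alpha:=\bar u(w_\alpha)=u_0+\delta\sum_i\alpha_i\Delta\psi_{Q_i},$$

*and $J(u_\alpha)-J(u_0)\ge\frac\kappa2\|u_\alpha-u_0\|^2$.*

*Proof.* Let the $B_i$ tile $\omega$, with $\ell^d\asymp h^{a+d-4}$. Choose $C$ so that $|L\psi_{Q_i}|\le Ch^{-4}$. For a small constant $\gamma_1>0$, put $\delta=\gamma_1h^a$ and

$$\mu_\alpha=\delta\sum_i\big(Ch^{-4}1_{Q_i}+\alpha_iL\psi_{Q_i}\big)\ge0 .$$

A ball of radius $t\le h$ has mass at most $c\gamma_1h^{a-4}t^d$. A ball of radius $t\ge h$ has mass at most $c\gamma_1h^{a+d-4}(1+(t/\ell)^d)$. Both quantities are at most $c\gamma_1t^{d-4+a}$ for $t\le1$. So (4.1) holds if $\gamma_1$ is small.

Take $w_\alpha=w_{\mu_\alpha}$. The formulas for $w_\alpha$ and $u_\alpha$ follow from $GH^{-1}GL\psi_Q=\psi_Q$. Finally,

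$$\langle DJ(u_0),\Delta\psi_{Q_i}\rangle=\int\mu_0\psi_{Q_i}=0,$$

and strong convexity gives the last assertion. $\square$

In the second construction, $w_0$ does not depend on the positions of the cubes $Q_i$. This is the source of the logarithm.

**Lemma 4.3.** *Let $d\le3$, and let $a<4-d$ or $r=\infty$. Put $\delta=h^a$. There are a bound $w_0\in\mathcal W$ and cubes $B_i$ with*

$$N=1,\ \ \ell\asymp h^{a/(4-d)}\quad\text{if } a<4-d,\qquad\quad N\asymp\ell^{-d},\ \ \ell\asymp h^{a/4}\quad\text{otherwise},$$

*for which the following holds. For every choice $\alpha=(Q_1,\dots,Q_N)$, the function $w_\alpha=w_0-\delta\sum_i\psi_{Q_i}$ belongs to $\mathcal W$, and $u_\alpha=\bar u(w_\alpha)$ satisfies*

$$\|u_\alpha-u_0\|^2\asymp\delta,\qquad J(u_\alpha)-J(u_0)\asymp\delta .$$

*Proof.* Use a single cube in the first case, and a tiling of $\omega$ in the second. Choose the dyadic side $\ell$ so that

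$$\Lambda\delta\le\ell^{4-d}/N\le16\Lambda\delta,$$

with a large constant $\Lambda$ to be fixed below. For a small constant $\gamma_1$, the function $\mu_0=\gamma_1N^{-1}\ell^{-d}\sum_i1_{B_i}$ satisfies (4.1). Let $w_0=w_{\mu_0}$. The Besov norm of $\delta\sum_i\psi_{Q_i}$ is at most $c\delta h^{-s}(Nh^d)^{1/r}$, which is bounded in both cases. Hence $w_\alpha\in\mathcal W$ for small $h$.

For $z\in H^2\cap H_0^1$, write

$$\mathcal F(z)=J(u_0+\Delta z)-J(u_0)=\int\mu_0z+\frac12\langle H\Delta z,\Delta z\rangle .$$

The function $z=G(u_0-u_\alpha)$ minimizes $\mathcal F$ subject to $Gu_0-z\le w_\alpha$.

Let $0\le\varphi\le1$ be a smooth function, supported in the unit ball and equal to one near the origin. Let $x_i$ be the center of $Q_i$. For fixed $t<1/4$ and small $h$, the function $\delta\sum_i\varphi((\cdot-x_i)/(t\ell))$ is admissible. Therefore

$$\mathcal F(z)\le c\delta t^d+cN\delta^2(t\ell)^{d-4}\le c\delta\,(t^d+t^{d-4}/\Lambda).$$

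By (4.2), $z\ge\delta\sum_i\psi_{Q_i}$ on $\omega$. Thus $\int\mu_0z^-\le\gamma_1\delta(h/\ell)^d=o(\delta)$, and

$$(4.3)\qquad \int\mu_0|z|+\frac\kappa2\|\Delta z\|^2\le\mathcal F(z)+o(\delta)\le c\delta\,(t^d+t^{d-4}/\Lambda)+o(\delta).$$

Since $d\le3$, the scaled Sobolev inequality gives

$$\delta\le\max_{B_i}z\le c\ell^{-d}\|z\|_{L^1(B_i)}+c\ell^{2-d/2}|z|_{H^2(B_i)}.$$

Average this inequality over $i$. By (4.3), we can choose first $t$ and then $\Lambda$ so that the first term on the right contributes at most $\delta/2$. Cauchy–Schwarz then gives

$$\|\Delta z\|^2\ge c^{-1}N\delta^2\ell^{d-4}\asymp\delta .$$

Together with (4.3), this proves both assertions. $\square$

### 4.2. The minimax rate

An *estimator* is any measurable function of the observations (1.2). It may depend on $s$, $r$ and $M$.

**Theorem 4.4.** *Assume (A), (B) and (1.4), with $2\le r\le\infty$ and $M\ge M_0$. There is $c>0$ such that, for all large $n$, every estimator $\tilde u$ satisfies*

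$$\sup_{w\in\mathcal W}\mathbb P_w\Big(\|\tilde u-\bar u(w)\|^2\ge c\,n^{-a/(2a+d)}\Big)\ge\frac18 .$$

*If $d\le3$ and either $a<4-d$ or $r=\infty$, then $n^{-a/(2a+d)}$ can be replaced by $(\log n/n)^{a/(2a+d)}$. In that case the same lower bound holds for the absolute error of every estimator of $J(\bar u(w))$.*

*Proof.* Suppose first that $a\ge4-d$. Apply Lemma 4.2 with the largest dyadic $h$ such that $nh^{2a+d}\le\sigma^2$. If $\alpha$ and $\alpha'$ differ in one coordinate, the Kullback–Leibler divergence between the corresponding observations is at most $n\delta^2h^d/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Assouad's lemma [20, Theorem 2.12] then states that every estimator of $\alpha$ has expected Hamming error at least $N/4$ for some $\alpha$. This error never exceeds $N$, so it is at least $N/8$ with probability at least $1/8$. Apply this to an index $\tilde\alpha$ that minimizes $\|\tilde u-u_{\tilde\alpha}\|$. On the event just described,

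$$4\|\tilde u-u_\alpha\|^2\ge\|u_{\tilde\alpha}-u_\alpha\|^2\ge cN\delta^2h^{d-4}\asymp h^a\asymp n^{-a/(2a+d)}.$$

Now suppose that Lemma 4.3 applies. This covers all cases with $a<4-d$. Take the largest dyadic $h$ with $nh^{2a+d}\le t\sigma^2\log n$, where $t>0$ is a small constant. Then $j\le j_n$ for large $n$.

Choose the cubes $Q_i$ independently and uniformly among their $m\asymp(\ell/h)^d$ possible positions. Let $\bar{\mathbb P}$ be the resulting mixture of the laws $\mathbb P_{w_\alpha}$. Different positions affect disjoint sets of observations. The second moment of the Gaussian likelihood ratio therefore satisfies

$$1+\chi^2(\bar{\mathbb P},\mathbb P_{w_0})\le\Big(1+\frac1m\exp\big(n\delta^2h^d/\sigma^2\big)\Big)^N\le\exp\big(n^tN/m\big).$$

In the two cases of Lemma 4.3, the ratio $N/m$ has order $h^{d(1-a/(4-d))}$ and $h^{d(1-a/2)}$, respectively. Both exponents are positive. For small $t$, the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_{w_0}$ thus tends to zero.

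Consequently, for large $n$, every test of $w_0$ against the family $\{w_\alpha\}$ errs with probability at least $1/4$ under one of these bounds. By Lemma 4.3, the controls are separated by $c\sqrt\delta$ and the optimal values by $c\delta$. Since $\delta\asymp(\log n/n)^{a/(2a+d)}$, the theorem follows. $\square$

Thus the exponent in (3.5) is optimal in every dimension. The full rate is optimal for $d\le2$, and for $d=3$ if $a<1$ or $r=\infty$. In the remaining cases our bounds differ by a power of $\log n$, and we do not know whether this factor can be removed.

## 5. The choice of the dilating cone

A dilation is meant to keep the exact solution feasible, and this is what makes $J(\hat u)$ a lower bound for $J(\bar u)$. We call a deterministic sequence $\tau_n>0$ *safe* if, for all large $n$ and all $w\in\mathcal W$, the point $\bar u(w)$ is feasible for (1.3) with probability at least $3/4$. The choice in Theorem 3.3 is safe.

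### 5.1. Case $1\le p<\infty$

**Theorem 5.1.** *Under the assumptions of Theorem 4.4, let $1\le p<\infty$, $p\ne2$, and let $\tau_n$ be safe. There is $c>0$ such that, for all large $n$,*

$$\sup_{w\in\mathcal W}\mathbb P_w\big(J(\bar u)-J(\hat u)\ge c\,n^{-\rho(p)}\big)\ge\frac12 .$$

*If $d\le3$, then also*

$$\sup_{w\in\mathcal W}\mathbb P_w\big(\|\hat u-\bar u\|^2\ge c\,n^{-\rho(p)}\big)\ge\frac14 .$$

*Proof.* Let $h=2^{-j}$ be the largest dyadic number with $h^{a+d/p}\le tn^{-\varpi}$, where $t>0$ is a small constant. If $a\ge4-d$, apply Lemma 4.2 with $\alpha=(1,\dots,1)$. Otherwise, apply Lemma 4.3 with $N=1$. We obtain bounds $w_0$ and $w_1=w_0-\delta\sum_i\psi_{Q_i}$ in $\mathcal W$, whose solutions $u_0,u_1$ satisfy

$$(5.1)\qquad \|u_1-u_0\|^2\asymp\delta\asymp n^{-\rho(p)},\qquad J(u_1)-J(u_0)\ge c\delta .$$

In both cases $Nh^d\le ch$. We use the same noise $e$ for both bounds. Since $\psi$ has mean zero, the two problems (1.3) differ only in the constraints with $Q\subsetneq Q_i$ for some $i$. We call these the *fine constraints*.

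*Step 1: the noise near the cubes $Q_i$.* Fix an integer $k$, to be chosen below. Let $Q_i^*$ be the union of the ancestor of $Q_i$ in $\mathcal D_{j-k}$ and its $3^d-1$ neighbors. For large $n$, we have $Q_i^*\subset B_i$. With $Q$ ranging over $\mathcal Q_n$, put

$$Z=\max\{-\lambda_{p,Q}(e):Q\subset\omega\},\qquad Z^*=\max\{|\lambda_{p,Q}(e)|:Q\subset Q_i^*\text{ for some } i\}.$$

We claim that there are $c_0>0$ and $\vartheta\in(0,1/3)$, independent of $t$ and $k$, such that for large $n$

$$(5.2)\qquad \mathbb P\big(E_n,\ \ Z\ge c_0n^{-\varpi},\ \ Z^*\le(1-3\vartheta)Z\big)\ge\frac34 .$$

Let $p<2$. Four fixed disjoint dyadic subcubes of $\omega$ show that $Z\ge c_0n^{-1/2}$ with probability at least $7/8$, if $c_0$ is small. On $E_n$,

$$Z^*=O\big(h^{d(1/p-1/2)}\eta_{n,2}\big)=o(n^{-1/2}).$$

This proves (5.2) for $p<2$.

Let $p>2$, and put $3\gamma_0=1/(ap+d)$. By (2.1), $Z^*$ is the maximum modulus of $O(n^{1-3\gamma_0})$ normal variables with standard deviation at most $\sigma n^{-1/p}$. The maximum defining $Z$ includes $n|\omega|$ independent variables with exactly this standard deviation. With probability tending to one,

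$$Z^*\le\sigma n^{-1/p}\sqrt{2(1-2\gamma_0)\log n},\qquad Z\ge\sigma n^{-1/p}\sqrt{2(1-\gamma_0)\log n}.$$

This proves (5.2) for $p>2$.

*Step 2: the optimal value.* Since $\tau_n$ is safe, with probability at least $1/2$ the event in (5.2) holds and $u_0$ is feasible for the data $w_0+e$. We work on this event. By (4.2),

$$T:=\tau_n\,\beta(w_0+e-Gu_0)\ge Z .$$

If $t\le\vartheta c_0$, then for every dyadic cube $Q$,

$$(5.3)\qquad \delta\,|\lambda_{p,Q}(\psi_{Q_i})|\le\delta h^{d/p}\le(t/c_0)\,T\le\vartheta T .$$

For the data $w_1+e$, each fine constraint therefore has value at least $T-Z^*-\vartheta T>0$ at $u_0$. The other constraints are unchanged. Hence $u_0$ is feasible for these data too, and (5.1) gives the first assertion.

*Step 3: the control.* Let $d\le3$. For $m=0,1$, let $\hat u_m$ solve (1.3) with the data $w_m+e$. We may assume that $\|\hat u_m-u_m\|^2\le\delta$ for both $m$, since otherwise one of the two errors is already large enough. Then $g_m=G(\hat u_m-u_0)$ satisfies $\|g_m\|_{H^2}^2\le c\delta$.

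For $Q\subset Q_i^*$, the constraint at $\hat u_m$ reads

$$\lambda_{p,Q}(g_m)\le T-\tau_n\beta(g_m)+\lambda_{p,Q}(e)-m\delta\,\lambda_{p,Q}(\psi_{Q_i}).$$

By Lemma 3.1, $T\ge\tau_nb/2$, and so $\tau_n\beta(g_m)=o(T)$. By (5.2) and (5.3), the right-hand side lies in $[\vartheta T,3T]$ for large $n$.

Choose $k$ so that $3\cdot2^{-kd/p}\le\vartheta/2$. The means of $g_m$ on the $3^d$ cubes that form $Q_i^*$ are then at most $\frac12\vartheta Th^{-d/p}$. If a fine constraint with $Q\subsetneq Q_i$ is active at $\hat u_m$, the mean of $g_m$ on $Q$ is at least $\vartheta Th^{-d/p}$.

An affine function is bounded above on the central cube of $Q_i^*$ by the largest of its $3^d$ means. Hence an active fine constraint forces $g_m$ to be at uniform distance at least $\frac14\vartheta Th^{-d/p}$ from all affine functions on $Q_i^*$. The Bramble–Hilbert lemma and (5.3) then give

$$|g_m|_{H^2(Q_i^*)}\ge c\,t^{-1}\delta h^{d/2-2}.$$

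Let $I$ be the set of indices $i$ for which a fine constraint in $Q_i$ is active at $\hat u_0$ or at $\hat u_1$. The sets $Q_i^*$ are disjoint, so

$$|I|\le ct^2h^{4-d-a},$$

with $c$ independent of $t$.

If $a<4-d$, then $I$ is empty for large $n$. Both $\hat u_0$ and $\hat u_1$ then solve the problem from which the fine constraints are omitted. Thus $\hat u_0=\hat u_1$, and (5.1) gives $\max_m\|\hat u_m-u_m\|^2\ge c\delta$.

If $a\ge4-d$, choose $t$ so small that $|I|\le N/2$, and put $f=\sum_{i\notin I}\Delta\psi_{Q_i}$. Both $f$ and $-f$ are feasible directions at each $\hat u_m$. Hence $\langle H(\hat u_1-\hat u_0),f\rangle=0$. On the other hand, Lemma 4.2 and the disjointness of the supports give $\langle H(u_1-u_0),f\rangle\ge\kappa\delta\|f\|^2$. It follows that

$$\max_m\|\hat u_m-u_m\|^2\ge c\delta^2\|f\|^2\asymp\delta .$$

In either case, this inequality holds with probability at least $1/2$. So one of the two bounds $w_0,w_1$ produces a squared error of at least $c\delta$ with probability at least $1/4$. $\square$

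The function $\rho$ is strictly increasing on $[1,2]$ and strictly decreasing on $[2,\infty)$. Among safe choices, only $p=2$ therefore attains the exponent $a/(2a+d)$. The theorem concerns the scheme (1.3), which uses all observed scales. It makes no claim about parameter choices that are unsafe or depend on the data, or about schemes that use the smoothness of $w$ to select a single scale.

### 5.2. Case $p=\infty$ and the Henig cones

**Theorem 5.2.** *Assume (A). Let $w\ge\underline w$ be integrable, with $\bar u\ne u_*$. Let $\hat u$ solve either (1.3) with $p=\infty$, or the Henig problem*

$$\text{Minimize } J(u)\quad\text{subject to } w_n-Gu\in K_\varepsilon$$

*in a space $L^p(\Omega)$, $1\le p\le\infty$, into which $G$ maps boundedly. There is $c>0$ such that, with probability tending to one, every $\varepsilon\in(0,1)$ for which $\bar u$ is feasible gives*

$$J(\bar u)-J(\hat u)\ge c\qquad\text{and}\qquad\|\hat u-\bar u\|\ge c .$$

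*Proof.* Put $v=w_n-G\bar u$, and let $v_Q$ be its mean on $Q$. In both schemes, feasibility of $\bar u$ implies

$$(5.4)\qquad \frac1n\sum_{Q\in\mathcal D_{j_n}}(v_Q)^-\le\frac{\varepsilon}{1-\varepsilon}\,\beta(v).$$

For (1.3) with $p=\infty$, this is immediate. For the Henig cone, suppose that $v=k-z$ with $k\ge0$ and $\|z\|_p\le\varepsilon\beta(k)$. Then $\|v^-\|_1\le\|z\|_p\le\varepsilon(\beta(v)+\|z\|_p)$. This gives (5.4), and the inequality passes to the closure.

By Jensen's inequality, the left-hand side of (5.4) has expectation at least $\mathbb E(\beta(\bar v)+\sigma\xi)^->0$, where $\xi$ is standard normal. Its variance is at most $\sigma^2/n$. Also, $\beta(v)\to\beta(\bar v)$ in probability. Hence there is $\varepsilon_0>0$ such that, with probability tending to one, (5.4) forces $\varepsilon\ge\varepsilon_0$.

Choose $0\le\varphi\in C_c^\infty(\Omega\setminus\Omega_0)$ with $\beta(\varphi)=1$. By Lemma 3.1(i), both $\pm\Delta\varphi$ are feasible directions for (1.1) at $\bar u$, so $\langle DJ(\bar u),\Delta\varphi\rangle=0$. Since $DJ(\bar u)\ne0$, there is $g\in L^\infty(\Omega)$ with $\langle DJ(\bar u),g\rangle<0$ and $\|Gg\|_\infty\le\varepsilon_0$.

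For every $\varepsilon\ge\varepsilon_0$, the function $\varphi-Gg$ belongs to the cone of either scheme. Therefore $\bar u+t(\Delta\varphi+g)$ is feasible for all $t\ge0$. A fixed small $t$ lowers $J$ by a constant that is independent of $n$ and $\varepsilon$. Finally,

$$J(\bar u)-J(\hat u)\le\|DJ(\bar u)\|\,\|\hat u-\bar u\| ,$$

which gives the bound for the control. $\square$
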